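# Level-dependent effects in linear expectile regression without smoothness or sparsity

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Expectile regression; heteroscedasticity; high-dimensional data; minimax rate; non-crossing; quantile regression.

*MSC 2020:* Primary 62G08; secondary 62C20, 62J05.

*Abstract:* Expectile regression is used to learn how the effect of a predictor changes with the level. Existing theory approaches this change through the individual slopes, which must then be smooth, sparse or low-dimensional. We show that none of these conditions is needed. Consider $n$ observations on $p$ sub-Gaussian covariates whose support has a box in its convex hull. Suppose that the conditional density is $\alpha$-Hölder with $\alpha\ge1/2$. For $p\ge n^{1/2+\delta}$, the minimax prediction risk for the difference between an expectile slope and the mean slope is of order
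$$\min\left[1,\ \sqrt{\frac{\log p}{n}}+\left\{\frac{\log(1+p/n)}{\log n}\right\}^{\alpha+2}\right].$$
The risk for the slope itself is at least of order $\min(1,p/n)$. A polynomial-time estimator attains the rate, and it needs the second moments of the design only when $p>n/(\log n)^7$. With these moments known, consistent estimation is possible exactly when $p\le n^{1+o(1)}$. For linear quantile regression with $p\le n$, the minimax rate is the same with exponent $\alpha+1$.

## 1. INTRODUCTION

A curve or an image enters a regression through a long vector of grid values or basis scores, often alongside many scalar covariates. The length of this vector can be comparable to the sample size. An analyst who fits expectiles (Newey & Powell, 1987) to such data usually wants to know whether a predictor acts differently in the tails of the response than at its centre. For example, Liu et al. (2022) compare the effect of a brain imaging profile on a cognitive score at nine expectile levels.

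This article studies that comparison. For a predictor $X\in\mathbb R^p$ whose first coordinate is $1$, suppose that the conditional mean and the conditional $\tau$th expectile are
$$E(Y\mid X)=X^\top\beta,\qquad e_\tau(Y\mid X)=X^\top\beta_\tau,\qquad \beta_\tau=\beta+\theta. \tag{1}$$
We call $\theta$ the *contrast*. It is what the expectile model adds to mean regression. Apart from its intercept, it vanishes when the errors are independent of $X$.

The usual route to $\theta$ is to estimate both slopes, and this requires structure. Liu et al. (2022) place the slope in a reproducing kernel Hilbert space (RKHS) and obtain the rate $n^{-2r/(2r+1)}$, where $r$ describes an eigenvalue decay. They leave high-dimensional scalar covariates for future work. Kato (2012) treats smooth quantile slopes. Sparse slopes are studied by Belloni & Chernozhukov (2011) for quantiles, and by Gu & Zou (2016) and Man et al. (2024) for expectiles. Without such structure, the squared error of a slope is at least of order $\min(1,p/n)$.

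Less is known about dense models. Zhou, Venkataramanan & Zou (2026) describe the effect of heteroscedasticity on dense Huber regression. Scalar summaries such as the noise variance can be estimated when the slope cannot (Dicker, 2014; Kong & Valiant, 2018; Verzelen & Gassiat, 2018). On the other hand, residuals give a distorted picture of the error distribution in high dimensions (Mammen, 1996; El Karoui & Purdom, 2018). We know of no minimax theory for the contrast when the slopes are unrestricted.

We determine its minimax rate. The starting point is the remark of Liu et al. (2022) that their fitted effects do not cross. True expectiles never cross, and on a box this forces $\theta$ into an $\ell_1$ ball whose radius does not depend on $p$. The corresponding constraint on fitted quantiles is known (Bondell, Reich & Wang, 2010; Szendrei, Bhattacharjee & Schaffer, 2024). The difficulty is that $\beta$ remains arbitrary, so every residual carries an error that can be as large as the noise. Our main results give the exact order of the cost of this error. The contrast has the usual $\ell_1$ rate (Raskutti, Wainwright & Yu, 2011) until $p$ is about $n^{1-1/(2\alpha+4)}$, and it can remain estimable when $p/n\to\infty$.

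Several ideas in the proofs have precedents. The estimator uses a corrected score, as in measurement error models (Stefanski, 1989). It combines smooth approximation of a nonsmooth function (Lepski, Nemirovski & Spokoiny, 1999) with unbiased estimation of Taylor terms (Robins et al., 2008; Koltchinskii & Li, 2023). The logarithmic rate is related to Gaussian deconvolution (Carroll & Hall, 1988). The lower bound hides a perturbation of high Hermite degree along a random direction. Diakonikolas, Kane & Stewart (2017) used that device against statistical query algorithms; here we use it against all estimators.

Section 2 states the assumptions and the minimax results. Section 3 constructs the estimator, and Section 4 discusses limitations. Proofs are in the Appendix.

We write $|v|_q$ for the $\ell_q$ norm of a vector, $v_{-1}$ for $v$ without its first coordinate, and $\|v\|_S^2=v^\top Sv$. The $L^q$ norm of a random variable is $\|\cdot\|_q$. Positive constants $c$ and $C$ may change between lines. They depend only on the fixed quantities $\tau,\alpha,\kappa,L,\delta$ below, and $n$ is taken large in terms of these.

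## 2. THEORETICAL PROPERTIES

We first describe the model and the consequence of non-crossing. We then give the lower and upper bounds.

### 2.1. Expectiles and Their Contrasts

Fix $\tau\in(0,1)$ with $\tau\ne1/2$. Put $\tau_*=\min(\tau,1-\tau)$ and $\psi(u)=|\tau-\mathbb 1(u<0)|\,u$. The expectile condition in Equation (1) means that
$$E\{\psi(Y-X^\top\beta_\tau)\mid X\}=0 .$$
We observe $n$ independent copies of $(X,Y)$. Accuracy is measured in the prediction norm $\|\cdot\|_\Sigma$, where $\Sigma=E(XX^\top)$. We make three assumptions.

- **(A1)** The matrix $\Sigma$ is invertible and its diagonal entries are at most $1$. For some $\kappa\ge1$, all $q\ge2$ and all $v$, we have $\|v^\top X\|_q\le\kappa\sqrt q\,\|v\|_\Sigma$ and $\|Y\|_q\le\kappa\sqrt q$.
- **(A2)** The closed convex hull of the support of $X$ contains $\{EX+v:v_1=0,\ |v|_\infty\le1/\kappa\}$.
- **(A3)** The conditional density $f(\cdot\mid x)$ of $Y$ has Hölder norm of order $\alpha>0$ at most $L$. That is, its derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $L$, and the last is Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$.

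Let $\mathcal P$ be the class of laws satisfying Equation (1) and these assumptions.

Assumption A1 places no bound on the condition number of $\Sigma$. Assumption A3 requires no smoothness in $x$.

Assumption A2 does not require independence. It follows from A1, after enlarging $\kappa$, whenever the support is a product set and the nonconstant covariates have variances bounded below. Indeed, each centred coordinate then has positive and negative parts with means bounded below. Examples include binary covariates for which every pattern is possible, and the uniform basis scores in the simulations of Liu et al. (2022).

### 2.2. Non-crossing

**Proposition 1.** *Every law in $\mathcal P$ satisfies*
$$|\theta_{-1}|_1\le\frac{\kappa}{2\tau_*}E|Y-X^\top\beta|\qquad\text{and}\qquad|\theta|_1\le R:=3\kappa^2/\tau_* .$$

Write $\Theta=\{\vartheta:|\vartheta|_1\le R\}$. A first consequence is that a structural assumption on the mean slope alone makes the expectile slope estimable.

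**Proposition 2.** *Let $\tilde\beta$ be independent of the sample, and let $\check\theta$ minimize the empirical expectile loss of $Y-X^\top(\tilde\beta+\vartheta)$ over $\vartheta\in\Theta$. If $2\le p\le e^n$, then every law in $\mathcal P$ satisfies*
$$E\big(\|\tilde\beta+\check\theta-\beta_\tau\|_\Sigma^2\mid\tilde\beta\big)\le C\Big\{\|\tilde\beta-\beta\|_\Sigma^2+\sqrt{(\log p)/n}\Big\}.$$

One may take $\tilde\beta$ to be an RKHS or lasso estimator. From now on we assume no structure on $\beta$, so that an accurate $\tilde\beta$ need not exist.

### 2.3. Minimax Convergence Properties

Define
$$\rho_s(n,p)=\sqrt{\frac{\log p}{n}}+\left\{\frac{\log(1+p/n)}{\log n}\right\}^{s}.$$

**Theorem 1 (Minimax lower bound).** *Let $\alpha\ge1/2$ and $\delta>0$, and let $\kappa$ and $L$ exceed a constant depending only on $\alpha$ and $\tau$. For every $p\ge n^{1/2+\delta}$,*
$$\inf_{\hat\theta}\ \sup_{P\in\mathcal P:\ \Sigma=I}E\|\hat\theta-\theta\|_\Sigma^2\ge c\min\{1,\rho_{\alpha+2}(n,p)\}. \tag{2}$$
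*The bound also holds when the intercept is omitted from the loss. If $p\le n$, it holds over the subclass in which the expectiles are linear at every level. For the slope itself,*
$$\inf_{\hat\beta_\tau}\ \sup_{P\in\mathcal P:\ \Sigma=I}E\|\hat\beta_\tau-\beta_\tau\|_\Sigma^2\ge c\min(1,p/n). \tag{3}$$

**Theorem 2 (Minimax upper bound).** *Let $\alpha>0$ and $p\ge\sqrt n$. Suppose that either $\Sigma$ is known or $p\le n/(\log n)^7$. The estimator in Algorithm 1 satisfies*
$$\sup_{P\in\mathcal P}E\|\hat\theta-\theta\|_\Sigma^2\le C\min\{1,\rho_{\alpha+2}(n,p)\}.$$

The two bounds agree, including their logarithmic factors. The rate is $\sqrt{(\log p)/n}$ as long as
$$p\le Cn^{1-1/(2\alpha+4)}(\log n)^{1+1/(2\alpha+4)},$$
and this whole range is covered without knowledge of $\Sigma$. When $\Sigma$ is known, the minimax risk tends to zero if and only if $\limsup\,(\log p)/\log n\le1$. Table 1 gives examples.

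TABLE 1: Orders of the risks for a Lipschitz conditional density ($\alpha=1$). The last three rows take $\Sigma$ as known.

| $p$ | Lower bound for $\beta_\tau$ | Minimax risk for $\theta$ |
|---|---|---|
| $n^{5/6}$ | $n^{-1/6}$ | $n^{-1/2}(\log n)^{1/2}$ |
| $n^{9/10}$ | $n^{-1/10}$ | $n^{-3/10}(\log n)^{-3}$ |
| $n$ | $1$ | $(\log n)^{-3}$ |
| $n(\log n)^{10}$ | $1$ | $(\log\log n/\log n)^3$ |
| $n^{11/10}$ | $1$ | $1$ |

### 2.4. Regression Quantiles

Suppose instead that the conditional quantiles satisfy $q_u(Y\mid X)=X^\top\beta^{(u)}$ for every $u\in(0,1)$. The mean is then linear, with slope $\beta=\int_0^1\beta^{(u)}du$. Define $\theta=\beta^{(\tau)}-\beta$ and add the customary density condition.

- **(A4)** We have $f(y\mid x)\ge1/L$ whenever $|y-x^\top\beta^{(\tau)}|\le1/L$.

Let $\mathcal Q$ be the class of such laws satisfying A1–A4.

**Theorem 3 (Quantile contrasts).** *Proposition 1 holds on $\mathcal Q$. With $\psi(u)=\tau-\mathbb 1(u<0)$, Theorem 2 holds on $\mathcal Q$ with rate $\rho_{\alpha+1}$. Under the conditions of Theorem 1 and for $p\le n$, the lower bound (2) holds on $\mathcal Q$ with rate $\rho_{\alpha+1}$.*

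Subtracting two estimated contrasts gives the same upper bounds for the difference between the slopes at two levels.

## 3. COMPUTATION

We treat both problems together, with $s=\alpha+2$ for expectiles and $s=\alpha+1$ for quantiles. The contrast is the zero of
$$G(\vartheta)=E\big[X\psi\{Y-X^\top(\beta+\vartheta)\}\big].$$
We estimate $G(\vartheta)$ from three independent subsamples $I_0,I_1,I_2$, each of size $N$. The estimates are then used in a projected gradient iteration.

### 3.1. Replicates of the Mean Slope

The subsample $I_0$ gives a pilot $\tilde\beta$, and $I_1$ gives independent replicates $V_1,\dots,V_m$ of the mean slope.

- **Known $\Sigma$.** Let $\tilde\beta$ be the average of $\Sigma^{-1}X_iY_i$ over $I_0$ if $p\le N$, and zero otherwise. Take $m=N$ and $V_j=\Sigma^{-1}X_jY_j$ for $j\in I_1$.
- **Unknown $\Sigma$.** Let $\tilde\beta$ be the least-squares estimator on $I_0$. Split $I_1$ into $m=\lceil(\log N)^4\rceil$ blocks of size $\lfloor N/m\rfloor$. Let $V_j$ be the least-squares estimator on block $j$.

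The $l$th power of the pilot error $x^\top(\beta-\tilde\beta)$ is estimated by
$$M_l(x)=\binom ml^{-1}\sum_{j_1<\dots<j_l}\ \prod_{i=1}^l x^\top(V_{j_i}-\tilde\beta),\qquad M_0=1 .$$

### 3.2. The Corrected Score and Its Tuning

Fix a real, even Schwartz function $K$ whose Fourier transform equals $1$ near zero and vanishes outside $[-1,1]$. Put $K_h=h^{-1}K(\cdot/h)$ and $\psi_h=\psi*K_h$. For a small constant $c_*$ and a large constant $C_*$, set
$$\sigma^2=\min(1,p/N),\qquad k=\left\lfloor\frac{c_*\log N}{\log(e+p/N)}\right\rfloor,\qquad h=\frac{C_*\sigma}{\sqrt k}. \tag{4}$$
If $k<2$ or $h>1$, put $\hat G=0$. Otherwise define
$$\hat\psi(x,y)=\sum_{l=0}^k\frac{(-1)^l}{l!}\,\psi_h^{(l)}\{y-x^\top(\tilde\beta+\vartheta)\}\,M_l(x),\qquad \hat G(\vartheta)=\frac1N\sum_{i\in I_2}X_i\hat\psi(X_i,Y_i).$$

### 3.3. Projected Gradient Algorithm

**Algorithm 1.** The inputs are a small constant step size $\gamma$ and $J=\lceil C_0\log n\rceil$, where $C_0$ is a large constant.

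1. Put $S=\Sigma$ if $\Sigma$ is known. Otherwise let $S$ be the sample second-moment matrix of $\lfloor n/4\rfloor$ reserved observations. Start at $\vartheta=0$.
2. For $j=J,J-1,\dots,1$, compute $\hat G(\vartheta)$ from three unused subsamples of size $N_j=\lfloor n/(8j^2)\rfloor$. Replace $\vartheta$ by
$$\vartheta^+\in\arg\min_{t\in\Theta}\Big\{\tfrac12\|t-\vartheta\|_S^2-\gamma\,t^\top\hat G(\vartheta)\Big\}.$$
3. Return the last iterate as $\hat\theta$.

The algorithm uses at most $(1/4+\pi^2/16)n<n$ observations. The recursion for elementary symmetric polynomials gives all the $M_l(x)$ in $O\{m(p+k)\}$ operations. Each update is a convex quadratic program.

### 3.4. Convergence of the Algorithm

The error of $\hat G$ is controlled in two norms. Its leading stochastic terms are small in every coordinate, which suffices because $\Theta$ is an $\ell_1$ ball. The bias and the higher-order terms are small in the dual of the prediction norm.

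**Lemma 1.** *Assume the conditions of Theorem 2, for either $\mathcal P$ or $\mathcal Q$. Let $N$ be one of the $N_j$ and fix $\vartheta\in\Theta$. There is an event $\mathcal E$ with $P(\mathcal E^c)\le CN^{-1/2}$ on which*
$$\hat G(\vartheta)-G(\vartheta)=a+\Sigma^{1/2}b,\qquad\text{where}\quad E\big(|a|_\infty+|b|_2^2\mid\mathcal E\big)\le C\rho_s(N,p).$$

The population iteration is a contraction. The larger errors from the early, small subsamples are therefore damped geometrically.

## 4. DISCUSSION

Smoothness and sparsity are needed to estimate the location of a conditional distribution in high dimensions. Our results show that its dependence on the level can be estimated without them. Non-crossing supplies the regularity, and the unknown location costs the second term of $\rho_s$.

Assumption A2 enters only through Proposition 1, which uses linearity on the whole support. For other designs, the upper bounds remain valid whenever $|\theta|_1\le R$.

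Three questions remain open. The upper bounds hold for all $\alpha>0$, but we prove them sharp only for $\alpha\ge1/2$. We have not determined the cost of an unknown $\Sigma$ when $p>n/(\log n)^7$. Finally, for $p>n$ our least favourable laws are only required to be linear at levels $1/2$ and $\tau$, and linearity at every level might permit larger dimensions. We have not optimized the tuning constants or studied finite-sample performance.

## REFERENCES

- Belloni, A. & Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *The Annals of Statistics*, 39, 82–130.
- Bondell, H. D., Reich, B. J., & Wang, H. (2010). Noncrossing quantile regression curve estimation. *Biometrika*, 97, 825–838.
- Carroll, R. J. & Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association*, 83, 1184–1186.
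- Chernozhukov, V., Chetverikov, D., & Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, 162, 47–70.
- Diakonikolas, I., Kane, D. M., & Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proceedings of FOCS*, 73–84.
- Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika*, 101, 269–284.
- El Karoui, N. & Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *Journal of Machine Learning Research*, 19(5), 1–66.
- Gu, Y. & Zou, H. (2016). High-dimensional generalizations of asymmetric least squares regression and their applications. *The Annals of Statistics*, 44, 2661–2694.
- Kato, K. (2012). Estimation in functional linear quantile regression. *The Annals of Statistics*, 40, 3108–3136.
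- Koltchinskii, V. & Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint.
- Kong, W. & Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems*, 31.
- Lepski, O., Nemirovski, A., & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.
- Liu, M., Pietrosanu, M., Liu, P., Jiang, B., Zhou, X., & Kong, L. (2022). Reproducing kernel-based functional linear expectile regression. *The Canadian Journal of Statistics*, 50, 241–266.
- Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. *The Annals of Statistics*, 24, 307–335.
- Man, R., Tan, K. M., Wang, Z., & Zhou, W.-X. (2024). Retire: Robust expectile regression in high dimensions. *Journal of Econometrics*, 239.
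- Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer, Berlin.
- Newey, W. K. & Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica*, 55, 819–847.
- Raskutti, G., Wainwright, M. J., & Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57, 6976–6994.
- Robins, J., Li, L., Tchetgen, E., & van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 335–421.
- Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods*, 18, 4335–4358.
- Szendrei, T., Bhattacharjee, A., & Schaffer, M. E. (2024). Fused LASSO as non-crossing quantile regression. arXiv:2403.14036.
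- Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 210–268.
- Verzelen, N. & Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 24, 3683–3710.
- Zhou, J., Venkataramanan, R., & Zou, H. (2026). Precise asymptotics for dense high-dimensional Huber regression under heteroscedasticity. arXiv:2610.20798.

## APPENDIX

Replacing $Y$ by $-Y$ if necessary, assume that $\tau>1/2$. Write $U=Y-X^\top\beta$. Assumption A1 gives $\|\beta\|_\Sigma\le\|Y\|_2\le C$ and $\|U\|_q\le C\sqrt q$. It also gives $\|v\|_\Sigma\le|v|_1$ for every $v$.

### Proof of Proposition 1

If $v^\top X\ge0$ almost surely, the same inequality holds on the closed convex hull of the support. Minimizing over the box in A2 gives
$$|v_{-1}|_1\le\kappa\,E(v^\top X). \tag{5}$$
Since $\psi(u)=(1-\tau)u+(2\tau-1)u_+$, the expectile equation reads
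$$(1-\tau)X^\top\theta=(2\tau-1)E\{(U-X^\top\theta)_+\mid X\}.$$
Hence $X^\top\theta\ge0$ and $E(X^\top\theta)\le EU_+/\tau_*=E|U|/(2\tau_*)$. The first claim follows from (5). The second follows from $|\theta_1|\le|E(X^\top\theta)|+|\theta_{-1}|_1$ and $E|U|\le\sqrt2\kappa$. ∎

### Proof of Proposition 2

Let $P_n$ denote the sample average, $\hat\Sigma=P_n(XX^\top)$ and $d=\check\theta-\theta$. The difference quotients of $\psi$ lie in $[\tau_*,1]$. The first-order condition for $\check\theta$ therefore gives
$$\tau_*\|d\|_{\hat\Sigma}^2\le d^\top P_n\big[X\psi\{Y-X^\top(\tilde\beta+\theta)\}\big]\le\|d\|_{\hat\Sigma}\|\tilde\beta-\beta\|_{\hat\Sigma}+2R\,\big|P_n\{X\psi(Y-X^\top\beta_\tau)\}\big|_\infty .$$
Also $\|d\|_\Sigma^2\le\|d\|_{\hat\Sigma}^2+4R^2\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|$. Both maxima involve averages of centred sub-exponential variables. By Bernstein's inequality their expectations are at most $C\sqrt{(\log p)/n}$. Finally, $E(\|\tilde\beta-\beta\|^2_{\hat\Sigma}\mid\tilde\beta)=\|\tilde\beta-\beta\|^2_\Sigma$. ∎

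### Proof of Theorem 1

Let $\varepsilon$ be standard normal, with density $\phi$ and $\tau$th expectile $z_0>0$. We obtain the two terms of the rate separately.

*Step 1: the first term.* We may assume that $p\le n^2$, since otherwise the second term exceeds $1$. Let $X_2,\dots,X_p$ be independent random signs, and let $Y=(1+v^\top X)\varepsilon$ with $v_1=0$ and $|v|_1\le1/2$. These laws belong to $\mathcal P$ and are linear at every level. They have $\theta_{-1}=z_0v_{-1}$.

Take $q=\lceil\sqrt{n/\log p}\,\rceil$. There are at least $\exp\{cq\log(p/q)\}$ binary vectors of length $p-1$ with $q$ ones and pairwise Hamming distances at least $q/2$ (Massart, 2007, Lemma 4.10). Let $v_{-1}$ range over these vectors multiplied by $c_0/q$, where $c_0\le 1/2$.

The Kullback–Leibler divergences between the sample laws are at most $Cnc_0^2/q\le Cc_0^2q\log p$. Moreover, $\log(p/q)\ge c\log p$. For small $c_0$, Fano's inequality bounds the risk below by $c/q\ge c\sqrt{(\log p)/n}$.

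*Step 2: a function of high Hermite degree.* Let $H_l$ be the orthonormal Hermite polynomials for $\phi$.

**Lemma A1.** *There is $k_0$ with the following property. For each integer $k\ge k_0$ and $\omega=10\sqrt k$, some smooth function $Q$ satisfies*
$$Q(t,t)=1,\qquad\int Q(\xi,t)H_l(\xi)\phi(\xi)\,d\xi=0\quad(0\le l\le k),\qquad|\partial_t^jQ(\xi,t)|\le C_j\omega^je^{-(t-\xi)^2/12}\quad(j\ge0).$$

*Proof.* Put $W(x)=\cos(\omega x)e^{-x^2/2}$. Then
$$\widetilde W(x):=(W*\phi)(x)=2^{-1/2}e^{-\omega^2/4-x^2/4}\cos(\omega x/2).$$
Gaussian integration by parts gives
$$w_l(t):=\int W(t-\xi)H_l(\xi)\phi(\xi)\,d\xi=(-1)^l\,\widetilde W^{(l)}(t)/\sqrt{l!}.$$
For real $t$ and complex $z$ with $|z-t|\le2\sqrt k$, we have $(\operatorname{Re}z)^2\ge t^2/2-4k$. Thus
$$|\widetilde W(z)|\le\exp(-25k+10k+2k-t^2/8).$$
Apply Cauchy's estimate twice with radius $\sqrt k$, and use $l!\le k^l$. This yields
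$$|w_l^{(j)}(t)|\le j!\,e^{-13k-t^2/8},\qquad l\le k. \tag{6}$$

Next let $r$ be a polynomial of degree at most $k$ with $\int r^2\phi=1$. The Hermite recurrence gives $\int\xi^2r^2\phi\le4k+2$. By Jensen's inequality, $\int r^2e^{-\xi^2/2}\phi\ge e^{-2k-1}$. The matrix $B=(\int H_iH_le^{-\xi^2/2}\phi)_{i,l\le k}$ therefore has an inverse of norm at most $e^{2k+1}$.

The functions $D_l(\xi)=e^{-\xi^2/2}\sum_i(B^{-1})_{li}H_i(\xi)$ satisfy $\int D_lH_i\phi=\mathbb 1(i=l)$ for $i,l\le k$. We have $(H_ie^{-\xi^2/2})'=-\sqrt{i+1}\,H_{i+1}e^{-\xi^2/2}$, and Cramér's inequality gives $|H_i(\xi)|\le2e^{\xi^2/4}$. Hence $|D_l^{(j)}(\xi)|\le C_je^{3k-\xi^2/4}$.

Set $F(\xi,t)=\sum_{l\le k}w_l(t)D_l(\xi)$. Every partial derivative of $F$ of fixed order is bounded by a constant times
$$e^{-9k-t^2/8-\xi^2/4}\le e^{-9k-(t-\xi)^2/12}.$$
In particular, $|F|\le1/2$ when $k_0$ is large. The function
$$Q(\xi,t)=\frac{W(t-\xi)-F(\xi,t)}{1-F(t,t)}$$
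has all three properties. Orthogonality is preserved because the denominator does not involve $\xi$. ∎

*Step 3: two hypotheses.* Put $p'=p-2$ and
$$\varrho=\tfrac1{18}\min\big(1,\sqrt{p'/n}\big),\qquad x_0=6\varrho\sqrt{n/p'}=\tfrac13\min\big(1,\sqrt{n/p'}\big),\qquad k=k_0+\left\lceil\frac{4\log n}{\log(1/x_0)}\right\rceil.$$
Within this proof, let $h=\varrho/\omega$ and $\Delta=c_1h^{\alpha+2}$ for a small constant $c_1$. Then
$$h^2\asymp\min\{1,\log(1+p/n)/\log n\}.$$
Define $z_1$ by $E\psi(\varepsilon-z_1)=-(2\tau-1)\Delta$. The bounds on the difference quotients of $\psi$ give $z_1-z_0\asymp\Delta$. Set
$$g(\xi,y)=\Delta\,\partial_y^2\,Q\{\xi,(y-z_1)/\varrho\}.$$
By Lemma A1,
$$|\partial_y^jg(\xi,y)|\le C_jc_1h^{\alpha-j}\exp\{-(y-\varrho\xi-z_1)^2/(12\varrho^2)\}. \tag{7}$$
For small $c_1$, it follows that $|g(\xi,y)|\le\phi(y-\varrho\xi)/2$ and that $g(\xi,\cdot)$ has Hölder norm at most $1$.

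Let $X=(1,\zeta,Z)$, where $\zeta$ is a random sign and $Z\sim N(0,I_{p'})$ is independent of it. For a unit vector $u$, write $\xi=u^\top Z$. Consider the conditional densities
$$f_0(y\mid X)=\phi(y-\varrho\xi),\qquad f_1(y\mid X)=\phi(y-\varrho\xi)+\mathbb 1(\zeta=1)\,g(\xi,y).$$
Integration by parts gives $\int g\,dy=\int yg\,dy=0$ and
$$\int\psi(y-\varrho\xi-z_1)\,g(\xi,y)\,dy=(2\tau-1)\Delta\,Q(\xi,\xi)=(2\tau-1)\Delta.$$
Both conditional means are therefore $\varrho\xi$. The conditional expectile is $\varrho\xi+z_0$ under $f_0$, and it is
$$\varrho\xi+z_0+(z_1-z_0)(1+\zeta)/2$$
under $f_1$. Both laws belong to $\mathcal P$ and have $\Sigma=I$. Their contrasts do not depend on $u$, and the coefficients of $\zeta$ differ by an amount of order $\Delta$.

*Step 4: the direction cannot be learned.* Draw $u$ uniformly from the sphere. Let $P_*$ be the law under which $X$ is unchanged and $Y$ is an independent standard normal variable. For fixed $u$, the $\chi^2$ divergence of one observation from $P_*$ is, under either hypothesis, at most
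$$2E(e^{\varrho^2\xi^2}-1)+2E\int\frac{g(\xi,y)^2}{\phi(y)}\,dy\le4\varrho^2+Cc_1^2h^{2\alpha}\varrho\le6\varrho^2 .$$
To bound the integral, substitute $y=z_1+\varrho\xi+\varrho t$ in (7) and use $y^2\le3(z_1^2+\varrho^2\xi^2+\varrho^2t^2)$. The last inequality uses $h\le\varrho\le 1$ and $\alpha\ge1/2$.

Let $\mathcal D$ consist of at most $n$ observations, each following a prescribed one of the two hypotheses with the same $u$. Let $u'$ be any unit vector computed from $\mathcal D$, possibly with randomization. Under $P_*$ it is independent of $u$, so $P_*(|u^\top u'|>x_0)\le2e^{-p'x_0^2/2}$. A change of measure and the Cauchy–Schwarz inequality give
$$P(|u^\top u'|>x_0)\le\big(e^{6n\varrho^2}\cdot2e^{-18n\varrho^2}\big)^{1/2}\le2e^{-c\sqrt n}. \tag{8}$$
Taking $u'$ to be the normalized $Z$-block of $\hat\beta_\tau$ proves (3), since the true block is $\varrho u$ and $x_0\le1/3$.

*Step 5: the hypotheses cannot be distinguished.* Let $P^{(i)}$ be the sample law, averaged over $u$, when the first $i$ observations follow $f_1$ and the rest follow $f_0$. Let $\mathcal D$ contain all observations except the $i$th. The law of $(u,\mathcal D)$ is the same under $P^{(i-1)}$ and $P^{(i)}$.

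Let $u'$ be a draw from the posterior of $u$, conditionally independent of $u$ given $\mathcal D$. With $Z$ independent of $(u,u',\mathcal D)$, the Cauchy–Schwarz inequality gives
$$\mathrm{TV}(P^{(i-1)},P^{(i)})^2\le\Big[E\int\big|E\{g(u^\top Z,y)\mid\mathcal D,Z\}\big|\,dy\Big]^2\le\pi\int(1+y^2)\,E\{g(u^\top Z,y)\,g(u'^\top Z,y)\}\,dy .$$
Let $g_l(y)$ be the Hermite coefficients of $g(\cdot,y)$. The last expectation equals
$$\sum_l g_l(y)^2\,E(u^\top u')^l. \tag{9}$$
By Lemma A1, $g_l=0$ for $l\le k$. By Parseval's identity and the bound on $|g|$, we have $\int(1+y^2)\sum_lg_l(y)^2dy\le C$. Together with (8), this bounds the squared distance by
$$C\,E|u^\top u'|^k\le C(x_0^k+2e^{-c\sqrt n})\le Cn^{-4}.$$
Summing the distances over $i$ gives $\mathrm{TV}(P^{(0)},P^{(n)})\le C/n$. Le Cam's two-point argument now bounds the risk for the coefficient of $\zeta$ below by $c\Delta^2$. With Step 1, this proves (2). Neither argument uses the intercept.

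*Step 6: linearity at every level.* Suppose that $p\le n$, so that $k\ge3\log n$. Replace $Q(\xi,t)$ by $W(t-\xi)$. The conditional law of $Y-\varrho\xi$ then depends only on the binary variable $\zeta$. All conditional expectiles and quantiles are consequently linear.

Steps 3 and 4 are unchanged. In (9), the terms with $l\le k$ now have $g_l(y)=\Delta\varrho^{-2}w_l''\{(y-z_1)/\varrho\}$. By (6), they add at most $C(k+1)e^{-26k}\le Cn^{-4}$ to the squared distance. The conclusion of Step 5 still holds. ∎

### Proof of Theorem 2

The argument covers both scores. It uses $\theta\in\Theta$, which is verified for quantiles in the proof of Theorem 3.

Now write $Z=\Sigma^{-1/2}X$. A $1/2$-net of the sphere and A1 give
$$\big\||Z|_2\big\|_q\le C\sqrt p,\qquad2\le q\le p. \tag{10}$$
We use two standard results.

- The average of $N'\ge Cp$ independent copies of $ZZ^\top$ has all eigenvalues in $[3/4,5/4]$ with probability at least $1-2e^{-cN'}$ (Vershynin, 2012, Theorem 5.39).
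- Independent centred vectors $w_i\in\mathbb R^p$ satisfy
$$E\Big|\sum_iw_i\Big|_\infty\le C\Big(\log p\,\max_j\sum_iEw_{ij}^2\Big)^{1/2}+C\log p\,\big\|\max_{i,j}|w_{ij}|\big\|_2 \tag{11}$$
(Chernozhukov, Chetverikov & Kato, 2015, Lemma 8).

**Lemma A2.** *Uniformly over $h\le1$, $u\in\mathbb R$ and $l\ge1$,*
$$|E\{(\psi_h-\psi)(Y-u)\mid X\}|\le Ch^s,$$
$$|E\{\psi_h^{(l)}(Y-u)\mid X\}|\le Ch^{1-l},\qquad E\{\psi_h^{(l)}(Y-u)^2\mid X\}\le Ch^{1-2l}.$$
*For each $\vartheta\in\Theta$, there is a symmetric matrix $A$ with $c\Sigma\preceq A\preceq C\Sigma$ and $G(\vartheta)=-A(\vartheta-\theta)$.*

*Proof.* The function $u\mapsto E\{\psi(Y-u)\mid X\}$ has second derivative $(2\tau-1)f(u\mid X)$ for expectiles. It has first derivative $-f(u\mid X)$ for quantiles. All moments of $K$ of positive order vanish, so Taylor's theorem and A3 give the first bound.

Bernstein's inequality for band-limited functions gives $\|K^{(j)}\|_{L^q}\le\|K\|_{L^q}$ for $q=1,2$. For expectiles, $\psi_h^{(l)}=\psi'*K_h^{(l-1)}$ is thus bounded by $Ch^{1-l}$. For quantiles, $\psi_h^{(l)}=K_h^{(l-1)}$ and $f\le L$. The next two bounds follow in both cases.

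Put $d=\vartheta-\theta$. Since $G(\theta)=0$, we have $G(\vartheta)=-E(wXX^\top)d$ for a weight $w$. For expectiles, $w\in[\tau_*,1]$ is a difference quotient of $\psi$.

For quantiles, $w\le L$ is the average of $f(\cdot\mid X)$ over an interval of length $|X^\top d|$ with one end at the conditional quantile. For any $B\ge1/L$, Assumption A4 gives $w\ge1/(L^2B)$ on $\{|X^\top d|\le B\}$. By A1 and Chebyshev's inequality,
$$E\{(v^\top X)^2\mathbb 1(|X^\top d|>B)\}\le C\|v\|_\Sigma^2/B .$$
A large constant $B$ gives the lower bound on $A$. ∎

**Lemma A3.** *There is an event $\mathcal E$, determined by $I_0$ and $I_1$, with $P(\mathcal E^c)\le CN^{-1/2}$ and the following properties. On $\mathcal E$, $\|\tilde\beta-\beta\|_\Sigma\le C\sigma$. Given $\mathcal E$ and $I_0$, the $V_j$ are independent and identically distributed with mean $\beta$, and*
$$\|v^\top\Sigma^{1/2}(V_j-\beta)\|_q\le Cq^{3/2}\sqrt{m/N}\,|v|_2,\qquad q\ge2. \tag{12}$$

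*Proof.* The pilot bound is immediate if $p>N$. Otherwise let $w$ be $ZY-E(ZY)$ when $\Sigma$ is known and $ZU$ when it is not. Let $\bar w$ be its average over $I_0$. Outside an event of probability $2e^{-cN}$, we have $\|\tilde\beta-\beta\|_\Sigma\le2|\bar w|_2$.

The vector $w$ is centred, with $E(ww^\top)\preceq CI$ and $E|w|_2^4\le Cp^2$. Hence $|\bar w|_2^2$ has mean at most $Cp/N$ and variance at most $C(p^2/N^3+p/N^2)$. By Chebyshev's inequality, the pilot bound fails with probability at most $C(1/N+1/p)\le CN^{-1/2}$.

When $\Sigma$ is known, (12) follows directly from A1. When it is unknown, the block size $N'=\lfloor N/m\rfloor$ is at least $cn/(\log n)^6\ge cp\log n$. For a given block, write $\Omega=\sum_iZ_iZ_i^\top$ and $\Omega_{-i}=\Omega-Z_iZ_i^\top$. Call the block good if $\Omega_{-i}\succeq(N'/2)I$ for all $i$.

All blocks are good with probability at least $1-2Ne^{-cN'}$, and we include this event in $\mathcal E$. Conditioning on it preserves independence across blocks. It also preserves the conditional law of the responses given the design. Thus
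$$v^\top\Sigma^{1/2}(V_j-\beta)=\sum_i(v^\top\Omega^{-1}Z_i)U_i$$
has mean zero.

The Sherman–Morrison formula gives $|v^\top\Omega^{-1}Z_i|\le|v^\top\Omega_{-i}^{-1}Z_i|$. Bound the indicator that the block is good by $\mathbb 1\{\Omega_{-i}\succeq(N'/2)I\}$, and note that $\Omega_{-i}$ is independent of $(Z_i,U_i)$. Each summand then has $L^q$ norm at most $Cq|v|_2/N'$. The Marcinkiewicz–Zygmund inequality given the design, followed by Minkowski's inequality, bounds the norm of the sum by $C\sqrt{qN'}\cdot q|v|_2/N'$. This is (12). ∎

*Proof of Lemma 1.* When $k\ge2$, Equation (4) gives $h^2\asymp\log(1+p/N)/\log N$. If $k<2$ or $h>1$, then $\rho_s(N,p)\ge c$. In that case take $a=0$ and $b=-\Sigma^{-1/2}G(\vartheta)$, which is bounded.

Assume now that $k\ge2$ and $h\le1$. Then $\sqrt N\le p\le N^2$, $m\ge\max\{2k,(\log N)^4\}$ and $4k\le p$. We condition on $I_0$ and $\mathcal E$. Constants in Steps 1–4 do not depend on $c_*$ or $C_*$.

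*Step 1: choice of constants.* Put $\mu=X^\top(\beta-\tilde\beta)$, so that $\|\mu\|_q\le C\sigma\sqrt q$. Since $p/(Nh^2)\le k(1+p/N)$, any fixed constant $C_1\ge1$ satisfies
$$C_1ke^k\sum_{i=0}^k\frac1{i!}\Big(\frac{C_1p}{Nh^2}\Big)^i\le\Lambda:=\{C_2(e+p/N)\}^k \tag{13}$$
for a suitable $C_2$. Take $C_1$ larger than the constants in Step 3. Put $\eta=1/(16s+4)$ and choose $c_*$ so small that $\Lambda\le N^\eta$.

Next choose $C_*$ so large that $Ee^{4|\mu|/h}\le2e^k$ and
$$\Big\|\frac{|\mu/h|^j}{j!}\Big\|_4\le(C/C_*)^k\le Ch^s+N^{-1},\qquad j\in\{k,k+1\}. \tag{14}$$
The first inequality in (14) uses $j!\ge(j/e)^j$. For the second, use $k\ge(c_*/3)\log N$ when $p\le N$, and $h\ge k^{-1/2}$ when $p>N$.

*Step 2: orthogonal expansion.* For fixed $(X,Y)$, let $T$ be the Taylor polynomial of degree $k$, at zero, of
$$u\mapsto\psi_h\{Y-X^\top(\tilde\beta+\vartheta)-u\}.$$
Define $\bar M_i$ as $M_i$ with $\beta$ in place of $\tilde\beta$. Expanding the products gives $M_l=\sum_i\binom li\mu^{l-i}\bar M_i$. Consequently
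$$\hat\psi=T(\mu)+D,\qquad D=\sum_{i=1}^k\frac{T^{(i)}(\mu)}{i!}\,\bar M_i(X).$$
Let $\Gamma=\operatorname{Cov}(V_1)/m$. By (12), $\Sigma^{1/2}\Gamma\Sigma^{1/2}\preceq(C/N)I$. Independence and centring of the replicates show that $E\{\bar M_i(x)\bar M_l(x')\}=0$ for $i\ne l$, and that
$$|E\{\bar M_i(x)\bar M_i(x')\}|=\binom mi^{-1}|m\,x^\top\Gamma x'|^i\le i!\,|2x^\top\Gamma x'|^i. \tag{15}$$
Summing the bounds of Lemma A2 over the terms of $T^{(i)}$ gives, for $i\ge1$,
$$|E\{T^{(i)}(\mu)\mid X\}|\le Ch^{1-i}e^{|\mu|/h},\qquad E\{T^{(i)}(\mu)^2\mid X\}\le Ch^{1-2i}e^{2|\mu|/h}. \tag{16}$$
Put $r=Y-X^\top(\beta+\vartheta)$ and $D_0=T(\mu)-\psi_h(r)$. Taylor's formula with integral remainder, Lemma A2 and (14) give
$$\|D_0\|_2\le C(h^s+N^{-1}),\qquad\|E\{T'(\mu)\mid X\}\|_4\le C. \tag{17}$$

Let $P$ denote integration over a new pair $(X,Y)$ with the replicates fixed. Let $P_N$ denote the average over $I_2$, and let $\bar V$ be the average of the replicates. The required decomposition has $a=a_1+a_2$ and $b=b_1+b_2$, where
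$$a_1=P\{XT'(\mu)X^\top\}(\bar V-\beta),\qquad a_2=(P_N-P)(X\hat\psi),$$
$$b_1=P[Z\{T(\mu)-\psi(r)\}],\qquad b_2=\sum_{i=2}^k\frac1{i!}P\{ZT^{(i)}(\mu)\bar M_i(X)\}.$$

*Step 3: second moments.* Any square-integrable variable $w$ satisfies $|E(Zw)|_2\le\|E(w\mid X)\|_2$. Lemma A2 and (17) therefore give $|b_1|_2\le C(h^s+N^{-1})$.

By (10), $\|X^\top\Gamma X\|_{2i}\le Cp/N$ for $i\le k$. Equations (13), (15) and (16) give
$$ED^2\le C\sum_{i=1}^k\frac{h^{1-2i}}{i!}E\{e^{2|\mu|/h}(2X^\top\Gamma X)^i\}\le h\Lambda. \tag{18}$$

Let primes on $X$, $Z$ and $\mu$ denote an independent copy. Conditioning on that copy and using A1 and (10), we obtain $\|Z^\top Z'\|_4\le C\sqrt p$ and $\|X^\top\Gamma X'\|_{4i}\le C\sqrt{kp}/N$. Orthogonality and Hölder's inequality now yield
$$\begin{aligned}E|b_2|_2^2&\le C\sum_{i=2}^k\frac{h^{2-2i}}{i!}E\big\{|Z^\top Z'|\,e^{(|\mu|+|\mu'|)/h}\,|2X^\top\Gamma X'|^i\big\}\\&\le Ch^2e^k\sqrt p\,\sum_{i=2}^k\frac1{i!}\Big(\frac{Cp}{Nh^2}\Big)^i\Big(\frac kp\Big)^{i/2}\le\frac{h^2\Lambda}{\sqrt p}.\end{aligned}$$
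The last step uses $(k/p)^{i/2}\le k/p$ for $i\ge2$.

*Step 4: coordinatewise bounds.* The $j$th coordinate of $a_1$ is $v_j^\top\Sigma^{1/2}(\bar V-\beta)$, where $v_j=P\{X_jT'(\mu)Z\}$. By (17), $|v_j|_2\le C$. Apply (11), using (12) with $q\asymp\log N$ to bound the maximum. Since $m\ge(\log N)^4$,
$$E|a_1|_\infty\le C\sqrt{\frac{\log p}N}+C\frac{(\log N)^{5/2}}{\sqrt{mN}}\le C\sqrt{\frac{\log p}N}.$$

For $a_2$, write $\hat\psi=\psi_h(r)+(D_0+D)$. Each $X_j\psi_h(r)$ is sub-exponential, so the first part contributes at most $C\sqrt{(\log p)/N}$. For the second part, symmetrization given the replicates yields the bound
$$C\sqrt{\frac{\log p}N}\,E\Big[\max_{i,j}|X_{ij}|\,\{P_N(D_0+D)^2\}^{1/2}\Big]\le\frac{C\log p}{\sqrt N}\big(h^s+N^{-1}+\sqrt{h\Lambda}\big),$$
by (17) and (18).

*Step 5: collecting terms.* Use $h\le C\sqrt{p/N}$, $\Lambda\le N^\eta$ and $h^sN^{-1/2}\log p\le h^{2s}+(\log p)^2/N$. The preceding bounds give
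$$E(|a|_\infty+|b|_2^2)\le C\Big\{\sqrt{(\log p)/N}+h^{2s}+h^{1/2}N^{2\eta-1/2}\Big\}.$$
If $h\le N^{-4\eta}$, the last term is at most $N^{-1/2}$. Otherwise it is at most $N^{2\eta-1/2}=N^{-8s\eta}\le h^{2s}$. This proves Lemma 1. ∎

We now complete the proof of the theorem. Condition on $S$. We may assume that $\Sigma/2\preceq S\preceq2\Sigma$, because this fails with probability at most $2e^{-cn}$ and the loss is at most $4R^2$. By Lemma A2, a small constant $\gamma$ gives $0\preceq S-\gamma A\preceq\nu S$ for a constant $\nu<1$.

Consider one update, and put $d=\vartheta-\theta$ and $d^+=\vartheta^+-\theta$. Since $\theta\in\Theta$, the optimality condition for $\vartheta^+$ gives, on $\mathcal E$,
$$\|d^+\|_S^2\le d^{+\top}(S-\gamma A)d+\gamma\,d^{+\top}(a+\Sigma^{1/2}b)\le\|d^+\|_S\big(\nu\|d\|_S+C|b|_2\big)+C|a|_\infty .$$
Hence $\|d^+\|_S\le\nu\|d\|_S+C|b|_2+C|a|_\infty^{1/2}$. Off $\mathcal E$, we have $\|d^+\|_S\le3R$.

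The current subsamples are independent of $\vartheta$. Lemma 1 and Minkowski's inequality therefore give
$$(E\|d^+\|_S^2)^{1/2}\le\nu\,(E\|d\|_S^2)^{1/2}+C\rho_s(N_j,p)^{1/2}.$$
Concavity gives $\log(1+p/N_j)\le(n/N_j)\log(1+p/n)$, and $\log N_j\ge(\log n)/2$. Thus $\rho_s(N_j,p)\le Cj^{2s}\rho_s(n,p)$. Iterating,
$$(E\|\hat\theta-\theta\|_S^2)^{1/2}\le3R\nu^J+C\rho_s(n,p)^{1/2}\sum_{j\ge1}\nu^{j-1}j^s .$$
The series converges, and $\nu^J\le1/n$ when $C_0$ is large. Since the loss is also at most $4R^2$, the theorem follows. ∎

### Proof of Theorem 3

Conditional quantiles do not cross, so (5) applies to either $\beta^{(\tau)}-\beta^{(u)}$ or its negative. Integrating over $u$ gives
$$|\theta_{-1}|_1\le\kappa\int_0^1E|X^\top(\beta^{(\tau)}-\beta^{(u)})|\,du=\kappa\,E|Y-X^\top\beta^{(\tau)}| .$$
The conditional quantile minimizes the expected check loss, and the expected check loss of $U$ is $E|U|/2$. Hence $E|Y-X^\top\beta^{(\tau)}|\le E|U|/(2\tau_*)$. This quantity also bounds $|E(X^\top\theta)|$, so both claims of Proposition 1 hold. The proof of Theorem 2 now gives the upper bound with $s=\alpha+1$.

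For the lower bound, let $\Phi$ be the standard normal distribution function and put $z_0=\Phi^{-1}(\tau)\ne0$. Step 1 of the proof of Theorem 1 applies unchanged.

For the second term, use the construction of Step 6 with $W(x)=\sin(\omega x)e^{-x^2/2}$. The formula for $\widetilde W$ changes only from cosine to sine, so (6)–(8) and the total variation bound remain valid. Define $z_1$ by $\Phi(z_1)=\tau-\Delta/h$. Since
$$\int_{-\infty}^{\varrho\xi+z_1}g(\xi,y)\,dy=\Delta W'(0)/\varrho=\Delta/h,$$
the conditional $\tau$th quantile under $f_1$ is $\varrho\xi+z_1$ when $\zeta=1$. The conditional mean is unchanged, and A4 holds for large $L$ because $f_1\ge f_0/2$.

The coefficients of $\zeta$ in the two contrasts differ by $|z_1-z_0|/2\asymp h^{\alpha+1}$. Le Cam's argument gives the lower bound $ch^{2\alpha+2}$, as required. ∎
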